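\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\al}{\alpha}
\newcommand{\vp}{\varphi}
\newcommand{\pt}{\partial}
\newcommand{\ol}{\overline}
\newcommand{\df}{\,\mathrm d}
\newcommand{\im}{\mathrm i}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcM}{\mathcal M}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Image}{Im}

\title{A Direct Proof of the Observability Inequality for a Schr\"odinger Equation with an Interior Degeneracy Point}
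\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dirichlet problem for $\im\pt_t\vp-\Div(|x|^\al\nabla\vp)=0$, with $0<\al<2$, in a bounded $C^2$ domain of $\R^N$, $N\geq2$, that contains the origin. The normal derivative is observed on the part of the boundary where $x\cdot\nu>0$. Yang, Shokor, Gu and Zhong proved an observability inequality for large times when $3\al+N>4$, by regularizing the coefficient and passing to the limit. We give a short proof that works on the degenerate equation itself. A multiplier field that vanishes at the origin produces no flux there, because the energy is finite. The resulting identity gives both the boundary trace and the inequality, with an explicit constant and without the condition $3\al+N>4$. A standard compactness argument then yields observability in every positive time, with a constant that is not explicit.
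\end{abstract}

\section{Introduction}\label{S1}

By the Hilbert Uniqueness Method \cite{Lions}, exact controllability of a linear evolution equation amounts to an observability inequality for its adjoint. For the Schr\"odinger equation observed from the boundary, this inequality says that the normal derivative controls the energy of the state. Its classical proof is an integration by parts, which needs justification when the principal coefficient vanishes inside the domain.

The equation treated here is
\begin{equation}\label{eq}
\begin{cases}
\im\pt_t\vp-\Div(|x|^\al\nabla\vp)=0, &\text{in } Q=\Om\times(0,T),\\
\vp=0, &\text{on } \Sigma=\pt\Om\times(0,T),\\
\vp(0)=\vp^0, &\text{in } \Om.
\end{cases}
\end{equation}
Throughout, $N\geq2$, $\al\in(0,2)$, and $\Om\subset\R^N$ is a bounded domain with $0\in\Om$, $C^2$ boundary and outward unit normal $\nu$. We write $B_r=\{|x|<r\}$ and
\begin{equation}\label{notation}
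\begin{gathered}
w=|x|^\al,\qquad \rho=\sup_{\Om}|x|,\qquad \theta=\frac12\sup_{\pt\Om}\,(w\,x\cdot\nu),\\
\Gamma_0=\{x\in\pt\Om\colon x\cdot\nu>0\},\qquad \Sigma_0=\Gamma_0\times(0,T).
\end{gathered}
\end{equation}

For $\al=0$, Machtyngier \cite{Machtyngier} proved observability from $\Gamma_0$ by multipliers that go back to Rellich \cite{Rellich}. The method has since been applied to one-dimensional degenerate wave equations \cite{ACL,KKL} and to inverse-square potentials \cite{Cazacu,VZ}. For \eqref{eq}, Yang, Shokor, Gu and Zhong \cite[Theorem 4.3]{YSGZ} proved that finite-energy solutions satisfy
\begin{equation}\label{target}
\left(\frac{2-\al}{2}T-C\right)\int_\Om w|\nabla\vp^0|^2\df x\leq\theta\iint_{\Sigma_0}|\pt_\nu\vp|^2\df S\df t,
\end{equation}
with $C=C(\al,N,\rho)$, provided that $\pt\Om\in C^3$ and $3\al+N>4$. Theirs is the only earlier proof known to us. It replaces $w$ by positive coefficients, derives uniform higher-order estimates for the regularized solutions, and uses compactness to obtain strong convergence of their normal derivatives. The condition $3\al+N>4$ enters through those estimates. Related approximations are used for the damped wave equation with the same coefficient \cite{YGSZ} and for a Schr\"odinger equation that degenerates on the boundary \cite{YSWZ}.

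We prove \eqref{target} with $C=\rho^{2-\al}/N$, for all $N\geq2$ and $\al\in(0,2)$, without approximating the equation. If a smooth vector field vanishes at the origin, its Rellich flux is bounded by a multiple of $|x|\,w|\nabla u|^2$. A cut-off at scale $r$ has gradient of order $1/r$. The error it creates is therefore bounded by a multiple of the energy in $B_{2r}$, which tends to zero. No second derivative has to be estimated near the origin. Apart from integration by parts, the proof uses only the spectral theorem for the operator of a closed form and $H^2$ regularity for uniformly elliptic equations. It needs no Galerkin scheme, eigenfunction expansion or compactness argument.

The ingredients are classical. The multipliers are those of \cite{Machtyngier}, which are also used in \cite{YSGZ}. That finite energy removes the contribution of the origin is known from Pohozaev identities for weighted elliptic equations. See Felli and Schneider \cite[proof of Theorem 2.1]{FS}, who excise a suitable sequence of balls. Our contribution is to note that this reasoning applies on the whole domain of the degenerate operator, and that it replaces the approximation theory of \cite[Section 3]{YSGZ}. We neither use nor reprove that theory.

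Section \ref{S2} sets up the energy space and the weak solution. Section \ref{S3} proves the multiplier identity, Section \ref{S4} deduces observability, and Section \ref{S5} concludes.

The main result is Theorem \ref{main}. Corollary \ref{alltime} is a supplement. It gives observability from $\Gamma_0$ for every $T>0$, which answers the question about the minimal time raised in \cite[Section 5]{YSGZ}.

\section{Solution spaces}\label{S2}

\subsection{Energy space}

Functions are complex-valued. We write $(u,v)=\int_\Om u\ol v\df x$ and $\|u\|=(u,u)^{1/2}$, and set
\[
a(u,v)=\int_\Om w\nabla u\cdot\nabla\ol v\df x,\qquad \|u\|_V=a(u,u)^{1/2}.
\]
The functions $u\in L^2(\Om)\cap W^{1,1}_{\rm loc}(\Om)$ with $a(u,u)<\infty$ form a Hilbert space with norm $(\|u\|^2+\|u\|_V^2)^{1/2}$. Indeed, $w^{-1}\in L^1(\Om)$, so the gradients of a Cauchy sequence converge in $L^1(\Om)$. The energy space $V=H_0^1(\Om;w)$ is the closure of $C_0^\infty(\Om)$ in this space.

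\begin{definition}
A vector field $H\in C^\infty(\R^N;\R^N)$ is \emph{admissible} if $H(0)=0$. For such a field and $u\in V$, put
\[
\mcM_Hu=H\cdot\nabla u+\tfrac12u\Div H,\qquad J_H(u)=\Image(\mcM_Hu,u)=\Image(H\cdot\nabla u,u).
\]
\end{definition}

Since $\al<2$ and $|\nabla w|=\al w/|x|$, an admissible field satisfies
\begin{equation}\label{H}
|H|\leq C|x|,\qquad |H|^2\leq Cw,\qquad |\Div(wH)|\leq Cw\qquad\text{in }\Om\setminus\{0\}.
\end{equation}
In particular, $\mcM_H\colon V\to L^2(\Om)$ is bounded. Integration by parts for test functions and density give
\begin{equation}\label{skew}
(\mcM_Hu,v)=-(u,\mcM_Hv),\qquad u,v\in V.
\end{equation}
For the field $H=x$ we have the following bounds.

\begin{lemma}\label{L1}
Every $u\in V$ satisfies
\[
\frac N2\|u\|\leq\|x\cdot\nabla u\|\leq\rho^{1-\frac\al2}\|u\|_V,\qquad |J_x(u)|\leq\frac{\rho^{2-\al}}{N}\|u\|_V^2.
\]
\end{lemma}

\begin{proof}
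The bound on $\|x\cdot\nabla u\|$ follows from $|x|^2\leq\rho^{2-\al}w$. Let $z=(x\cdot\nabla u,u)$. Then $\Image z=J_x(u)$, and $\Real z=-\frac N2\|u\|^2$ by \eqref{skew}. Hence
\[
\frac N2\|u\|^2\leq|z|,\qquad N\|u\|^2\,|J_x(u)|=2\,|\Real z|\,|\Image z|\leq|z|^2.
\]
Since $|z|\leq\|x\cdot\nabla u\|\,\|u\|$, the other two bounds follow.
\end{proof}

Thus $\|\cdot\|_V$ is an equivalent norm on $V$, and we use it from now on.

\subsection{The operator}

The form $a$ on $V$ is densely defined, closed and positive in $L^2(\Om)$. By the representation theorems \cite[Chapter VI, Theorems 2.1 and 2.23]{Kato}, the operator
\[
\mcA u=-\Div(w\nabla u),\qquad D(\mcA)=\{u\in V\colon \Div(w\nabla u)\in L^2(\Om)\},
\]
is positive and self-adjoint, and $(\mcA u,v)=a(u,v)$ for $u\in D(\mcA)$ and $v\in V$. Moreover, $D(\mcA^{1/2})=V$ and $\|\mcA^{1/2}u\|=\|u\|_V$.

Fix a smooth function $0\leq\zeta\leq1$ that vanishes on $B_1$ and equals $1$ outside $B_2$. For $r>0$ with $\ol B_{2r}\subset\Om$, let $\zeta_r(x)=\zeta(x/r)$.

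\begin{lemma}\label{L2}
For each such $r$, restriction maps $D(\mcA)$ continuously into $H^2(\Om\setminus\ol B_{2r})$. In particular, $\pt_\nu\colon D(\mcA)\to L^2(\pt\Om)$ is bounded, and $\nabla u=(\pt_\nu u)\nu$ on $\pt\Om$ for $u\in D(\mcA)$.
\end{lemma}

\begin{proof}
On the $C^2$ domain $U=\Om\setminus\ol B_{r/2}$, the coefficient $w$ is smooth and bounded away from zero. By \cite[Section 6.3.2, Theorem 4]{Evans}, every $v\in H_0^1(U)$ with $g=-\Div(w\nabla v)\in L^2(U)$ lies in $H^2(U)$ and satisfies $\|v\|_{H^2(U)}\leq C(\|g\|_{L^2(U)}+\|v\|_{L^2(U)})$. Apply this to $v=\zeta_ru$, for which
\[
g=\zeta_r\mcA u-2w\nabla\zeta_r\cdot\nabla u-u\Div(w\nabla\zeta_r).
\]
The remaining assertions follow from the trace theorem and $u|_{\pt\Om}=0$.
\end{proof}

\subsection{Weak solution}

Let $\vp^0\in V$. As in \cite{YSGZ}, a weak solution of \eqref{eq} is a function $\vp\in L^2(0,T;V)\cap H^1(0,T;V')$ such that $\vp(0)=\vp^0$ and $\langle\im\pt_t\vp,v\rangle+a(\vp,v)=0$ for all $v\in V$ and almost every $t$. Taking $v=\vp(t)$ shows that $\|\vp(t)\|$ is constant, so there is at most one. By the spectral theorem, it exists and equals $\vp(t)=e^{\im t\mcA}\vp^0$. This function belongs to $C(\R;V)$, and
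\begin{equation}\label{cons}
\|\vp(t)\|=\|\vp^0\|,\qquad\|\vp(t)\|_V=\|\vp^0\|_V,\qquad t\in\R.
\end{equation}
The spectral theorem also shows that $D(\mcA^2)$ is dense in $V$, and that $\vp\in C^1(\R;D(\mcA))$ when $\vp^0\in D(\mcA^2)$.

\section{Multiplier identity}\label{S3}

For an admissible field $H$ and $u\in V$, define
\begin{align*}
e_H(u)&=2w\Real\sum_{j,k=1}^N\pt_jH_k\,\pt_ju\,\pt_k\ol u-\Div(wH)\,|\nabla u|^2,\\
q_H(u)&=\int_\Om e_H(u)\df x+\Real a(u,u\Div H).
\end{align*}
By \eqref{H}, $|e_H(u)|\leq Cw|\nabla u|^2$. Multiplication by the smooth function $\Div H$ is bounded on $V$. Hence $q_H$, like $J_H$, is a bounded quadratic form on $V$. For $H=x$ we have $\Div(wx)=(N+\al)w$, so
\begin{equation}\label{qx}
q_x(u)=\bigl(2-(N+\al)+N\bigr)\|u\|_V^2=(2-\al)\|u\|_V^2.
\end{equation}

The next lemma says that the origin contributes nothing to the Rellich identity.

\begin{lemma}\label{L3}
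For every admissible $H$ and every $u\in D(\mcA)$,
\begin{equation}\label{rellich}
\int_{\pt\Om}w\,(H\cdot\nu)\,|\pt_\nu u|^2\df S=q_H(u)-2\Real(\mcA u,\mcM_Hu).
\end{equation}
\end{lemma}

\begin{proof}
Consider the flux
\[
F=2w\Real\bigl[(H\cdot\nabla\ol u)\nabla u\bigr]-w|\nabla u|^2H.
\]
By Lemma \ref{L2}, $\zeta_rF\in W^{1,1}(\Om)$ for all small $r$, and $F\cdot\nu=w(H\cdot\nu)|\pt_\nu u|^2$ on $\pt\Om$. Apply the product rule in $\Om\setminus\{0\}$. The two terms $\pm wH\cdot\nabla|\nabla u|^2$ cancel, leaving
\[
\Div F=e_H(u)-2\Real\bigl[(\mcA u)\,H\cdot\nabla\ol u\bigr].
\]
This function is integrable on $\Om$, because $\mcA u$ and $H\cdot\nabla u$ belong to $L^2(\Om)$. The divergence theorem for $\zeta_rF$ gives
\[
\int_{\pt\Om}F\cdot\nu\df S=\int_\Om\zeta_r\Div F\df x+\int_\Om F\cdot\nabla\zeta_r\df x.
\]
Now $|F|\leq C|x|\,w|\nabla u|^2$, while $\nabla\zeta_r$ vanishes outside $B_{2r}$ and is bounded by $C/r$. Therefore
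\[
\left|\int_\Om F\cdot\nabla\zeta_r\df x\right|\leq C\int_{B_{2r}}w|\nabla u|^2\df x\to0\qquad\text{as }r\to0.
\]
By dominated convergence, the left side of \eqref{rellich} equals $\int_\Om e_H(u)\df x-2\Real(\mcA u,H\cdot\nabla u)$. This is the right side, since $(\mcA u,u\Div H)=a(u,u\Div H)$.
\end{proof}

\begin{proposition}\label{P}
Let $T>0$. The map $\vp^0\mapsto\pt_\nu\vp$, defined on $D(\mcA^2)$, extends uniquely to a bounded operator from $V$ to $L^2(\Sigma)$. For every $\vp^0\in V$ and every admissible $H$,
\begin{equation}\label{identity}
\iint_\Sigma w\,(H\cdot\nu)\,|\pt_\nu\vp|^2\df S\df t=\int_0^Tq_H(\vp(t))\df t+J_H(\vp(T))-J_H(\vp^0).
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1}. Let $\vp^0\in D(\mcA^2)$. By \eqref{skew} and $\pt_t\vp=\im\mcA\vp$,
\[
\frac{\mathrm d}{\mathrm dt}J_H(\vp)=-2\Image(\pt_t\vp,\mcM_H\vp)=-2\Real(\mcA\vp,\mcM_H\vp).
\]
Integrating \eqref{rellich} with $u=\vp(t)$ over $(0,T)$ gives \eqref{identity}.

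{\it Step 2}. By the Weierstrass theorem, there is a real polynomial field $P$ with $|P-2\nu|\leq1$ on $\pt\Om$. For a fixed small $r$, the field $H=\zeta_rP$ is admissible, and $H\cdot\nu\geq1$ on $\pt\Om$. Since $\min_{\pt\Om}w>0$, Step 1 and \eqref{cons} give
\[
\|\pt_\nu\vp\|_{L^2(\Sigma)}^2\leq C(1+T)\|\vp^0\|_V^2,\qquad\vp^0\in D(\mcA^2).
\]
This proves the extension. For any admissible $H$, both sides of \eqref{identity} are now continuous in $\vp^0\in V$, so the identity holds on $V$ by density.
\end{proof}

\begin{remark}
This normal derivative is the one used in \cite{YSGZ}, where it is characterized by Green's formula
\[
\iint_\Sigma w\,(\pt_\nu\vp)\,v\df S\df t=\iint_Q\bigl(w\nabla\vp\cdot\nabla v-\im\vp\,\pt_tv\bigr)\df x\df t
\]
for $v\in C^\infty(\ol Q)$ with $v(0)=v(T)=0$. To check the formula for $\vp^0\in D(\mcA^2)$, use Lemma \ref{L2} for $\zeta_rv$ and the weak formulation for $(1-\zeta_r)v$. It then extends to $\vp^0\in V$ by continuity.
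\end{remark}

\section{Observability}\label{S4}

\subsection{Observability with an explicit constant}

\begin{theorem}\label{main}
Let $N\geq2$ and $\al\in(0,2)$, and let $\Om\subset\R^N$ be a bounded $C^2$ domain containing $0$. Let $\rho$, $\theta$ and $\Sigma_0$ be as in \eqref{notation}. For every $T>0$ and $\vp^0\in V=H_0^1(\Om;w)$, the weak solution of \eqref{eq} satisfies
\begin{equation}\label{obs}
\left(\frac{2-\al}{2}T-\frac{\rho^{2-\al}}{N}\right)\|\vp^0\|_V^2\leq\theta\iint_{\Sigma_0}|\pt_\nu\vp|^2\df S\df t.
\end{equation}
\end{theorem}

\begin{proof}
Take $H=x$ in \eqref{identity}. By \eqref{qx} and \eqref{cons}, the integral of $q_x$ equals $(2-\al)T\|\vp^0\|_V^2$. The factor $w\,x\cdot\nu$ is at most $2\theta$ on $\Gamma_0$ and is nonpositive on the rest of $\pt\Om$. Hence
\begin{equation}\label{pre}
\frac{2-\al}{2}T\|\vp^0\|_V^2\leq\theta\iint_{\Sigma_0}|\pt_\nu\vp|^2\df S\df t+\max_{t\in\{0,T\}}|J_x(\vp(t))|.
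\end{equation}
By Lemma \ref{L1} and \eqref{cons}, the last term is at most $\rho^{2-\al}\|\vp^0\|_V^2/N$.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 4.3]{YSGZ}, whose constant depends on $\al$, $N$ and $M=\rho+1$. The coefficient in \eqref{obs} is positive when
\[
T>T_0=\frac{2\rho^{2-\al}}{N(2-\al)}.
\]
The last term of \eqref{pre} is also at most $\rho^{1-\al/2}\|\vp^0\|_V\|\vp^0\|$, by the Cauchy--Schwarz inequality. So, for every $\delta>0$,
\begin{equation}\label{weak}
\left(\frac{2-\al}{2}T-\delta\right)\|\vp^0\|_V^2\leq\theta\iint_{\Sigma_0}|\pt_\nu\vp|^2\df S\df t+\frac{\rho^{2-\al}}{4\delta}\|\vp^0\|^2.
\end{equation}
This recovers \cite[Theorem 4.1]{YSGZ}, again without the condition $3\al+N>4$.
\end{remark}

\subsection{Observability in arbitrary time}

The proof of the main theorem is complete. We now remove the threshold $T_0$ by the compactness--uniqueness method of Bardos, Lebeau and Rauch \cite{BLR}. The comparison of dimensions in Step 2 below is also known; see, for example, \cite{Rosier}. Theorem \ref{main} supplies the uniqueness, so no unique continuation theorem is needed.

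\begin{corollary}\label{alltime}
Under the assumptions of Theorem \ref{main}, for every $T>0$ there is a constant $C=C(\al,\Om,T)$ such that
\[
\|\vp^0\|_V^2\leq C\iint_{\Sigma_0}|\pt_\nu\vp|^2\df S\df t,\qquad\vp^0\in V.
\]
\end{corollary}

\begin{proof}
{\it Step 1}. We recall why the embedding $V\hookrightarrow L^2(\Om)$ is compact, following \cite[Lemmas 2.1 and 2.3]{YGSZ}. The field $|x|^{\al-2}x$ lies in $W^{1,1}(\Om)$ and has divergence $(N+\al-2)|x|^{\al-2}$. For $u\in C_0^\infty(\Om)$, therefore,
\[
(N+\al-2)\bigl\||x|^{\frac\al2-1}u\bigr\|^2=-2\Real\int_\Om|x|^{\al-2}\,\ol u\,x\cdot\nabla u\df x\leq2\bigl\||x|^{\frac\al2-1}u\bigr\|\,\|u\|_V.
\]
Thus $\|u\|_{L^2(B_r)}\leq Cr^{1-\al/2}\|u\|_V$ for small $r$, and this extends to $V$ by density. The embedding is then the norm limit of the maps $u\mapsto\mathbf 1_{\Om\setminus B_r}u$, which are compact by the Rellich--Kondrachov theorem.

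{\it Step 2}. For $\tau>0$, let $\Psi_\tau\colon V\to L^2(\Gamma_0\times(0,\tau))$ be the bounded operator $\vp^0\mapsto\pt_\nu\vp$. These traces are compatible with restriction and translation in time, because this is true for data in $D(\mcA^2)$. Taking $\delta=(2-\al)\tau/4$ in \eqref{weak} gives
\begin{equation}\label{compact}
\|u\|_V\leq C_\tau\bigl(\|\Psi_\tau u\|_{L^2}+\|u\|\bigr),\qquad u\in V.
\end{equation}
By Step 1, the closed unit ball of $K_\tau=\ker\Psi_\tau$ is compact, so $\dim K_\tau<\infty$. The spaces $K_\tau$ decrease as $\tau$ increases, and their dimensions are integers. Hence $K_{\tau_1}=K_{\tau_2}=:K$ for some $0<\tau_1<\tau_2<T$.

For $0\leq s\leq\tau_2-\tau_1$, translation in time gives $e^{\im s\mcA}K_{\tau_2}\subset K_{\tau_1}$. By iteration, $e^{\im s\mcA}K\subset K$ for all $s\geq0$. A solution starting in $K$ thus has zero normal derivative on $\Gamma_0\times(0,\infty)$. It vanishes by Theorem \ref{main}, applied with a time larger than $T_0$. Therefore $K_T\subset K=\{0\}$.

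{\it Step 3}. If the assertion failed, there would be $u_n\in V$ with $\|u_n\|_V=1$ and $\Psi_Tu_n\to0$. By Step 1, a subsequence converges in $L^2(\Om)$, and by \eqref{compact} it is Cauchy in $V$. Its limit is a unit vector in $K_T$, contrary to Step 2.
\end{proof}

\section{Conclusion}\label{S5}

For $N\geq2$ and $0<\al<2$, on a bounded $C^2$ domain containing the origin, the Rellich identity holds on all of $D(\mcA)$ for every smooth field that vanishes at the origin. A field transverse to the boundary gives the normal trace, and the field $x$ gives the observability inequality. The observability constant is explicit for $T>T_0$. For $T\leq T_0$ it comes from compactness, and we have not estimated its growth as $T\to0$.

\end{document}
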